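# How many rotations must an Umeyama-type algorithm try?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Umeyama algorithm matches two correlated Gaussian geometric models by giving each point cloud its own coordinates and solving $2^d$ linear assignment problems. We ask how many such problems must be solved when the principal axes are replaced by the best possible rule for choosing coordinates. Let $d\asymp\log n$, let $\rho$ be the correlation, and define $\lambda$ by $\rho^{2\lambda}=1-n^{-2/d}$, so that $\lambda=1$ is the information threshold. We prove that $\exp(\Omega(d^{1+1/q}))$ assignment problems are needed to recover a positive fraction of the vertices, where $q=\max\{1,\lfloor\lambda\rfloor-2\}$. This is sharp for $1<\lambda<4$, and for every non-integer $\lambda>4$ once $d/\log n$ is a large enough constant. In particular, polynomially many candidates fail at every constant noise level. We also determine, up to constants in the exponent, how many candidate coordinate systems two clouds need in order to reach a prescribed overlap.

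## 1 Introduction

Let $X,Z\in\mathbb R^{n\times d}$ be independent standard Gaussian matrices, let $\Pi^*$ be an unknown permutation matrix, and put
$$Y=\rho(\Pi^*X+\sigma Z),\qquad \rho=(1+\sigma^2)^{-1/2}.$$
In the *dot-product model* one observes $A=XX^\top$ and $B=YY^\top$ and seeks $\Pi^*$. The known factor $\rho$ only normalizes $Y$. Throughout, $d\to\infty$ and $d=O(\log n)$.

The Umeyama algorithm [Ume88] expresses each cloud in its principal axes and solves one linear assignment problem for each choice of signs. Gong and Li [GL24] proved that it achieves almost exact recovery when $\sigma=o(d^{-3}n^{-1/d})$. They contrast it with a search over a net of the orthogonal group, which tolerates more noise but takes superpolynomial time. Could better axes, with a moderate number of candidates, do as well as the net?

We allow every rule for choosing coordinates. A *frame* is a measurable map $F:\mathbb R^{n\times d}\to\mathbb R^{d\times m}$ such that, on an invariant set of full measure,
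$$F(X)F(X)^\top=\mathrm I_d,\qquad F(\Pi XO^\top)=OF(X)\quad\text{for all }\Pi\in\mathfrak S_n,\ O\in\mathsf O(d).$$
It is *square* if $m=d$. The matrix $XF(X)$ depends only on $A$, has Gram matrix $A$, and follows any relabeling of the vertices. Every rule with these three properties comes from a frame. One example is the matrix $Q(X)$ of eigenvectors of $X^\top X$, ordered by eigenvalue and oriented to have positive inner product with $\sum_iX_i$.

**Algorithm 1** (Umeyama-type algorithm with $L$ candidates)

1. **Input:** $A$, $B$, and pairs of square frames $(F_\ell,F'_\ell)$, $1\le\ell\le L$, fixed in advance.
2. For each $\ell$, find $\widehat\Pi_\ell$ maximizing $\langle\Pi XF_\ell(X),YF'_\ell(Y)\rangle$.
3. **Output:** the $\widehat\Pi_\ell$ with the largest maximum.

The frames need not be continuous or efficiently computable. The Umeyama algorithm uses the pairs $(Q\Psi,Q)$, with $\Psi$ a diagonal sign matrix, together with a slight rescaling that our converse also covers.

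We fix a constant $\lambda>1$ and, in the first two theorems, set
$$\beta=\sqrt{1-n^{-2/d}},\qquad \rho^\lambda=\beta,\qquad q=\max\{1,\lfloor\lambda\rfloor-2\}.\tag{1.1}$$
Thus $\sigma\asymp n^{-1/d}$, and larger $\lambda$ means less noise. When $d\asymp\log n$, the value $\lambda=1$ is the threshold for almost exact recovery given $X$ and $Y$ themselves [DCK20, WWXY22].

**Theorem 1.1** (Necessary number of candidates). *Assume (1.1) and $d\gg\log n/\log\log n$. There is a constant $c>0$ such that, for any frames with*
$$\log L\le c\,\sigma^2d^{1+1/q},$$
*with probability $1-o(1)$ every $\widehat\Pi_\ell$ agrees with $\Pi^*$ on only $o(n)$ vertices.*

**Theorem 1.2** (Sufficient number of candidates). *Assume (1.1) and $d/\log n\to\gamma\in(0,\infty)$. In each case below, there are frames with $\log L=O(d^{1+1/k})$ for which Algorithm 1 recovers $n-o(n)$ vertices with probability $1-o(1)$:*

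1. *$k=1$;*
2. *$k=q$, if $\lambda>4$ and $(1-e^{-2/\gamma})^{(\lambda-\lfloor\lambda\rfloor)/(2\lambda)}<0.72$;*
3. *$k$ is an integer with $2\le k\le c_\gamma\lambda$, where $c_\gamma>0$ depends only on $\gamma$.*

For non-integer $\lambda>4$, the second condition holds for all large $\gamma$. The optimal order of $\log L$ is therefore a staircase: $d^2$ for $1<\lambda<4$, and, for large $\gamma$, $d^{3/2}$ for $4<\lambda<5$, $d^{4/3}$ for $5<\lambda<6$, and so on. For every $\gamma$ it is $d^{1+\Theta(1/\lambda)}$.

The staircase comes from a property of the frames alone. Define the *overlap* $\operatorname{ov}(F,F')=\frac1d\langle F(X),F'(Y)\rangle$. Let $L(\delta)$ be the least number of pairs of frames, with any $m$, whose largest overlap is at least $\delta$ with probability at least $1/2$.

**Theorem 1.3** (Cost of a prescribed overlap). *Fix $\sigma>0$ and $\delta$. Then*
$$\log L(\delta)\asymp\begin{cases}d^2,&\rho^3<\delta<1,\\ d^{1+1/k},&\rho^{k+2}<\delta<\rho^{k+1},\quad k=2,3,\dots\end{cases}$$

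**Remark 1.4.** In Theorem 1.1 we have $\sigma=d^{-o(1)}$ and $\log n=d^{1+o(1)}$. So $n^{O(1)}$ candidates cannot tolerate noise of order $n^{-1/d}$. The theorem also applies to the doubly centered distance model of [GL24], because a frame of the centered cloud is a frame of $X$, and centering shifts the assignment objective by a constant.

**Remark 1.5.** Theorem 1.1 concerns algorithms that choose coordinates for each cloud separately, and is not a general hardness result. We leave open the exact exponent for matching when $\lambda\ge4$ and the second condition of Theorem 1.2 fails.

### 1.1 Backgrounds and related works

Wang, Wu, Xu and Yolou [WWXY22] found the low-dimensional information thresholds of the dot-product model, building on work in which the coordinates are observed [DCK20, KNW22]. The closest work to ours is [GL24], whose main estimate compares $Q(X)$ with $Q(Y)$ up to signs. Higher dimensions are studied in [EGMM24, WH26]. Niu, Schramm and Xu [NSX26] give a polynomial-time algorithm at constant correlation for $d\ge\operatorname{polylog}n$. It compares tree counts and is not of the type above.

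In machine learning, principal axes with their $2^d$ signs are a standard example of frame averaging [PAB+22]. Dym, Lawrence and Siegel [DLS24] proved that continuous canonicalization under rotations is impossible, and that no finite unweighted frame preserves continuity in the plane. These topological obstructions do not limit performance on typical inputs. We know of no earlier bound of the kind in Theorems 1.1 and 1.3. The question is also related to agreement on common randomness with limited communication [GR16].

Our converse uses Eldan's stochastic approach to noise stability [Eld15], and the idea of reducing a covariance by revealing a Gaussian observation [Eld20, EM22]. The new step is an induction showing that symmetry excludes low-degree behavior even after conditioning on a very rare event. Our construction generates many features from a few guessed seeds, an idea used for graph matching in [DL22].

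### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. Mutual information is denoted by $I$, and $\operatorname{KL}(X)$ is the relative entropy of the law of $X$ with respect to the standard Gaussian law. Constants may depend on all fixed parameters. The group $\mathbb G=\mathfrak S_n\times\mathsf O(d)$ acts on $\mathcal E=\mathbb R^n\otimes\mathbb R^d$, on $\mathbb R^d$, and trivially on $\mathbb R^m$. "With high probability" means with probability $1-o(1)$.

## 2 Proofs of the main theorems

Frames ignore labels, so we take $\Pi^*=\mathrm I_n$. Section 2.1 bounds the overlap of arbitrary frames, and Section 2.2 constructs frames that meet the bound. Section 2.3 relates overlap to linear assignment.

### 2.1 Comparison between frames

In this subsection $q\ge1$ is any fixed integer.

**Proposition 2.1.** *Fix $0<\kappa<q+2$ and let $\sigma=O(1)$. There is $c>0$ such that, for large $n$ and all frames $F,F'$,*
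$$\mathbb P\big(\operatorname{ov}(F,F')\ge\rho^\kappa\big)\le\exp(-c\,\sigma^2d^{1+1/q}).$$

The proof differentiates a smoothed frame repeatedly, so we need a class of tensors closed under that operation. Let $\mathcal H_a=\mathbb R^d\otimes\mathbb R^m\otimes\mathcal E^{\otimes a}$. For $G\in\mathcal H_a$, let $|G|_{\rm row}$ and $|G|_{\rm col}$ be the largest norms of a contraction of $G$ with a unit vector in the first and second factor, respectively. Let $G_{[l,i]}$ be the slice in which the $l$-th copy of $\mathcal E$ has vertex index $i$, and put
$$\mu_i(G)=\sum_{l=1}^a|G_{[l,i]}|^2,\qquad\chi(G)=\sum_{i=1}^n\mu_i(G)^2.$$
The function $\chi$ is convex and $\mathbb G$-invariant. It measures how much of $G$ sits on a few vertices.

A sequence of random pairs $(X,G)\in\mathcal E\times\mathcal H_a$, possibly along a subsequence of $n$, is *$(a,\tau)$-admissible* if $d\le\tau=o(d^{1+1/q})$ and:

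- **(A1)** the law of $(X,G)$ is $\mathbb G$-invariant, and $\operatorname{KL}(X)=O(\tau)$;
- **(A2)** $|G|_{\rm row},|G|_{\rm col}\le Cd^{-1/2}$ almost surely, for a constant $C$;
- **(A3)** $\mathbb E\chi(G)=o(d/\tau)$.

Here $X$ need not be Gaussian. By (A2), $|G|\le C$. Admissibility persists if $\tau$ is multiplied by a factor tending to infinity slowly enough.

Define $y_u=uX+\mathsf b_u$ for $0\le u\le1$, where $\mathsf b$ is a standard Brownian bridge in $\mathcal E$ independent of $(X,G)$.

**Claim 2.2.** *Let $(X,G)$ be $(a,\tau)$-admissible, let $j\ge0$ be an integer with $a+j\le q+2$, and fix $t\in(0,1)$. For any random variable $S$ with $I(G;S\mid y_t)=O(\tau)$,*
$$\|\mathbb E[G\mid y_t,S]\|^2\le t^j\|G\|^2+o(1).$$

*Proof of Proposition 2.1 assuming Claim 2.2.* First let $\rho<1$ be fixed, and write $\mathcal A=\{\operatorname{ov}(F,F')\ge\rho^\kappa\}$. If the bound fails, then along a subsequence $\mathbb P(\mathcal A)\ge e^{-\tau}$ with $d\le\tau=o(d^{1+1/q})$. Fix $t\in(\rho^2,1)$ with $t^{q+2}<\rho^{2\kappa}$.

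Under $\mathbb P$, insert a standard Gaussian matrix $M$ so that $X\to M\to Y$ is a Markov chain with correlations $\sqrt t$ and $\rho/\sqrt t$. Then $M=a_1X+a_2Y+a_3Z'$, where $a_3>0$ and $Z'$ is standard Gaussian and independent of $(X,Y)$.

Now condition on $\mathcal A$. This changes the law of $(X,Y)$ by relative entropy at most $\tau$. Since $\mathcal A$ is invariant, $(X,G)$ with $G=F(X)/\sqrt d$ is $(0,\tau)$-admissible.

Talagrand's inequality [Tal96] bounds the squared 2-Wasserstein distance to $\mathcal N(z,s^2\mathrm I)$ by $2s^2$ times the relative entropy. Applied conditionally on $X$, it gives a matrix $Y_0$ with conditional law $\mathcal N(\rho X,(1-\rho^2)\mathrm I)$ and $\|Y-Y_0\|^2\le2\tau$. Put $M_0=a_1X+a_2Y_0+a_3Z'$, with $Z'$ independent of $(X,Y,Y_0)$. Given $X$, the law of $M_0$ is $\mathcal N(\sqrt tX,(1-t)\mathrm I)$, so we may take $y_t=\sqrt tM_0$.

By the chain rule and convexity, the relative entropy of $(X,Y,M_0)$ with respect to the unconditioned law of $(X,Y,M)$ is at most
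$$\tau+\frac{a_2^2}{2a_3^2}\|Y-Y_0\|^2=O(\tau).$$
Under the latter law, $X$ and $Y$ are independent given $M$. Hence $I(X;Y\mid M_0)=O(\tau)$. Claim 2.2 with $S=Y$ now gives
$$\rho^\kappa\le\mathbb E\langle G,F'(Y)/\sqrt d\rangle\le\|\mathbb E[G\mid y_t,Y]\|\le t^{(q+2)/2}+o(1),$$
a contradiction.

Next let $\rho$ vary in $[\rho_0,1]$, and fix $\kappa<\kappa_1<\kappa_2<q+2$. Let $p$ be the largest even integer below $c_1d^{1+1/q}$, with $c_1$ small. The case just proved, with $F'=\pm F$, shows that at correlation $\rho_0$,
$$\mathbb E\operatorname{ov}(F,F)^p\le\rho_0^{\kappa_2p}+2e^{-cd^{1+1/q}}\le\rho_0^{\kappa_1p}.$$
At correlation $\rho$, this moment equals $\sum_k\nu_k\rho^k$, where $\nu_k$ is the squared norm of the degree-$k$ Hermite component of $(F/\sqrt d)^{\otimes p}$. Since $\sum_k\nu_k=1$, Jensen's inequality with exponent $\log\rho/\log\rho_0\le1$ bounds it by $\rho^{\kappa_1p}$. The same holds for $F'$, so Cauchy–Schwarz in the Hermite expansion gives $\mathbb E\operatorname{ov}(F,F')^p\le\rho^{\kappa_1p}$. Markov's inequality finishes the proof. ∎

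To prove Claim 2.2, we first replace $S$ by a Gaussian observation. Let $w_\tau=\tau G+\mathsf b'_\tau$, where $\mathsf b'$ is an independent Brownian motion in $\mathcal H_a$, and set
$$\mathsf R(u,\tau)=\|\mathbb E[G\mid y_u,w_\tau]\|^2.$$
This is bounded and nondecreasing in each variable. For any side information $S'$ such that $(G,S')$ is independent of $\mathsf b'$, the I-MMSE formula [GSV05] states that
$$I(G;w_\tau\mid S')=\frac12\int_0^\tau\|G-\mathbb E[G\mid S',w_s]\|^2\,ds.$$
In particular $I(G;w_\tau)=O(\tau)$. The integrand is nonincreasing, and $I(G;w_\tau\mid y_t)\le I(G;S\mid y_t)+I(G;w_\tau\mid y_t,S)$. Therefore
$$\|\mathbb E[G\mid y_t,S]\|^2\le\mathsf R(t,\tau)+\frac2\tau I(G;S\mid y_t).\tag{2.1}$$

The next lemma is the source of the exponent $1+1/q$.

**Lemma 2.3.** *If $(X,G)$ is $(a,\tau)$-admissible and $a\le q+1$, then $\mathsf R(0,\tau)=o(1)$.*

*Proof.* Choose $r\gg\tau/d$ with $r^q=o(d)$ and $r\,\mathbb E\chi(G)\to0$. Then $r\chi(G)\le\epsilon_n$ with high probability, for some $\epsilon_n\to0$. We will show that for deterministic $G,G'$ satisfying (A2) and $r\chi(G)\le\epsilon_n$, for uniform $g=(\pi,O)\in\mathbb G$, and for fixed $\delta>0$,
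$$\mathbb P\big(\langle gG,G'\rangle>4\delta\big)\le e^{-crd}.\tag{2.2}$$

This suffices. Let $G'$ be a conditionally independent copy of $G$ given $w_\tau$. Then $\mathsf R(0,\tau)=\mathbb E\langle G,G'\rangle$ and $I(G;G')=O(\tau)$. By invariance and (2.2), the event $\{\langle G,G'\rangle>4\delta,\ r\chi(G)\le\epsilon_n\}$ has probability at most $e^{-crd}$ under the product of the marginals. Its probability under the joint law is thus at most $(I(G;G')+\log2)/(crd)=o(1)$.

*Averaging over permutations.* Fix $O$ and write $\mu_i=\mu_i(G)$, so that $\sum_i\mu_i=O(1)$. The set $J=\{i:\mu_i(G')>d^{-3}\}$ has size $O(d^3)$. Obtain $G''$ from $G'$ by setting to zero all entries with a vertex index in $J$. Then
$$\langle gG,G'-G''\rangle^2\le C^2\sum_{i:\,\pi(i)\in J}\mu_i.$$
Vertices with $\mu_i>1/r$ contribute at most $\epsilon_n$ to the sum. Those with $\mu_i\le d^{-4}$ contribute $O(1/d)$. There are $O(d^4)$ other vertices, and at least $s$ of them land in $J$ with probability at most $(O(d^7)/n)^s$. Take $s$ to be a small multiple of $r$. Since $\log n\gtrsim d$, we get $|\langle gG,G'-G''\rangle|\le\delta$ except with probability $e^{-crd}$.

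Swapping $\pi(i)$ and $\pi(i')$ changes $\langle gG,G''\rangle$ by $O(d^{-3/2}\sqrt{\mu_i+\mu_{i'}})$. Reveal the values $\pi(i)$ in order of decreasing $\mu_i$. The Doob martingale then has increments $O(d^{-3/2}\sqrt{\mu_i})$. By Azuma's inequality, $\langle gG,G''\rangle$ is within $\delta$ of its mean except with probability $e^{-cd^3}$. That mean is $\langle OG_1,G''\rangle$, where $G_1$ is the average of $G$ over $\mathfrak S_n$.

*Averaging over rotations.* Flatten $G_1$ along each of its $a+1$ factors $\mathbb R^d$ in turn. Let $\mathcal V\subset\mathbb R^d$ be the span of all singular directions with singular value above $r^{-1/2}$. Then $\dim\mathcal V=O(r)=o(d)$.

Write $O=O_1O_2$, with $O_1$ uniform on $\mathsf O(d)$ and $O_2$ independent and uniform on $\mathsf{SO}(\mathcal V^\perp)$. A matrix $E$ supported on $\mathcal V^\perp$, applied to one factor of $G_1$, gives a tensor of norm at most $r^{-1/2}|E|$. So $O_2\mapsto\langle O_1O_2G_1,G''\rangle$ is $O(r^{-1/2})$-Lipschitz. A 1-Lipschitz function on $\mathsf{SO}(k)$ exceeds its mean by $x$ with probability at most $e^{-ckx^2}$ [Mec19]. Thus, except with probability $e^{-crd}$,
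$$\langle OG_1,G''\rangle\le\delta+C|G_2|,$$
where $G_2$ is the orthogonal projection of $G$ onto the invariants of $\mathfrak S_n\times\mathsf{SO}(\mathcal V^\perp)$.

*Counting invariants.* The part of $G_2$ whose first factor lies in $\mathcal V$ has squared norm at most $\dim\mathcal V\cdot|G|_{\rm row}^2=o(1)$. The rest lies in $\mathcal K\otimes\mathbb R^m$, where $\mathcal K$ is the space of invariants in $\mathcal V^\perp\otimes\mathcal E^{\otimes a}$.

The $\mathfrak S_n$-invariants of $(\mathbb R^n)^{\otimes a}$ have bounded dimension. The $\mathsf{SO}(\mathcal V^\perp)$-invariant tensors over $\mathcal V^\perp$ of order less than $\dim\mathcal V^\perp$ are spanned by pairings of the factors [Wey39]. The first factor must therefore be paired with another, which leaves at most $a-1\le q$ factors in $\mathcal V$. Hence $\dim\mathcal K=O(r^q)$, and the rest has squared norm at most $\dim\mathcal K\cdot|G|_{\rm col}^2=o(1)$. This proves (2.2). ∎

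Write $\mathbb E_{u,\tau}$ and $\operatorname{Cov}_{u,\tau}$ for conditioning on the paths of $y$ and $w$ up to times $u<1$ and $\tau$. The conditional law of $(X,G)$ depends only on $(y_u,w_\tau)$. With $\xi_u=(X-y_u)/(1-u)$, define
$$\mathsf s=\mathbb E_{u,\tau}G,\qquad\theta=\mathbb E_{u,\tau}\xi_u,\qquad\mathsf C=\operatorname{Cov}_{u,\tau}(G),$$
$$\mathsf D=\operatorname{Cov}_{u,\tau}(G,\xi_u),\qquad\mathsf H=\operatorname{Cov}_{u,\tau}(\xi_u)-\frac{\mathrm I}{1-u}.$$
We attach subscripts $(u,\tau)$ when needed. The tensor $\mathsf D\in\mathcal H_{a+1}$ is the gradient of $\mathsf s$ in $y_u$. The next lemma shows that it is nearly a martingale when $\mathsf C$ is small.

**Lemma 2.4.** *For an admissible pair and fixed $b<1$,*
$$\partial_u\mathsf R=\|\mathsf D\|^2,\qquad\partial_\tau\mathsf R=\|\mathsf C\|^2,\qquad\int_0^b\|\mathsf H_{u,\tau}\|^2du=O(\tau).\tag{2.3}$$
*Moreover, for $u\le v<1$ and $\tau\le\tau'$,*
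$$\|\mathsf D_{u,\tau}-\mathbb E_{u,\tau}\mathsf D_{v,\tau'}\|^2\le\|\mathsf C_{u,\tau}\|\big(\|\mathsf H_{u,\tau}\|+\|\mathsf H_{v,\tau'}\|\big).\tag{2.4}$$

*Proof.* For fixed $\tau$, the innovation $\mathsf W_u=y_u-\int_0^u\theta$ is a Brownian motion, and the filtering equations read $d\mathsf s=\mathsf D\,d\mathsf W$ and $d\theta=\mathsf H\,d\mathsf W$. For fixed $u$, $\mathsf s$ is likewise a martingale in $\tau$ with diffusion coefficient $\mathsf C$ [EM22]. Itô's isometry gives the two derivatives. Föllmer's entropy formula [Leh13], applied conditionally on $w_\tau$, states that
$$\int_0^1\|\theta_u\|^2du=2\operatorname{KL}(X)+2I(X;w_\tau)=O(\tau).$$
Since $\|\theta_u\|$ is nondecreasing, $\int_0^b\|\mathsf H\|^2du\le\|\theta_b\|^2=O(\tau)$.

For (2.4), use subscripts 1 and 2 for $(u,\tau)$ and $(v,\tau')$. We have $\xi_u=X-\mathsf b_u/(1-u)$. So $\xi_v-\xi_u$ is Gaussian with covariance $(\frac1{1-v}-\frac1{1-u})\mathrm I$, independent of $X$, $G$, $w$ and $y_{[0,u]}$. The law of total covariance gives
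$$\mathsf D_1=\mathbb E_1\mathsf D_2+\operatorname{Cov}_1(\mathsf s_2,\theta_2),\qquad\mathsf H_1=\mathbb E_1\mathsf H_2+\operatorname{Cov}_1(\theta_2).$$
For centered vectors $\zeta,\eta$ and an independent copy $(\zeta',\eta')$, Cauchy–Schwarz gives
$$|\operatorname{Cov}(\zeta,\eta)|^2=\mathbb E\langle\zeta,\zeta'\rangle\langle\eta,\eta'\rangle\le|\operatorname{Cov}\zeta|\,|\operatorname{Cov}\eta|.\tag{2.5}$$
Apply this to $(\mathsf s_2,\theta_2)$, use $\operatorname{Cov}_1(\mathsf s_2)\preceq\mathsf C_1$, and take expectations. ∎

*Proof of Claim 2.2.* We induct on $j$, simultaneously for all $a$. The case $j=0$ is Jensen's inequality. Assume the claim for $j$, and let $a+j+1\le q+2$. Enlarging $\tau$ slowly and using (2.1), it suffices to bound $\mathsf R(t,\tau)$. We may pass to subsequences, and we may enlarge $\tau$ again because $\mathsf R$ is monotone. Fix $b\in(t,1)$.

*Step 1: choice of $\tau$.* Consider
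$$\tau\int_0^b\|\mathsf C_{u,\tau}\|^2du+\mathsf R(b,2\tau)-\mathsf R(b,\tau).\tag{2.6}$$
By (2.3), its integral against $d\tau/\tau$ over any interval is $O(1)$. After multiplying $\tau$ by a factor in $[1,\omega_n]$, where $\omega_n\to\infty$ slowly, we may therefore assume that (2.6) is $o(1)$. From now on we omit the subscript $\tau$. By (2.3), (2.4) and Cauchy–Schwarz,
$$\iint_{u<v<b}\|\mathsf D_u-\mathbb E_u\mathsf D_v\|^2\,du\,dv=o(1),\qquad\int_0^b\|\mathsf D_u-\mathbb E_u\mathsf D_{u,2\tau}\|^2du=o(1).\tag{2.7}$$

*Step 2: the gradient hardly depends on the noise in $w$.* By (2.3) and (2.6),
$$\int_0^b\big(\|\mathsf D_{u,2\tau}\|^2-\|\mathsf D_u\|^2\big)du\le\mathsf R(b,2\tau)-\mathsf R(b,\tau)=o(1).$$
With (2.7) and Pythagoras' theorem, this gives $\int_0^b\|\mathsf D_{u,2\tau}-\mathsf D_u\|^2du=o(1)$. By symmetry, the same holds with $\mathsf D_u$ replaced by the tensor $\mathsf D'_u$ computed from $w_{2\tau}-w_\tau$ instead of $w_\tau$. Given $(G,y_u)$, the tensors $\mathsf D_u$ and $\mathsf D'_u$ are independent and identically distributed. Hence
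$$\int_0^b\|\mathsf D_u-\mathbb E[\mathsf D_u\mid G,y_u]\|^2du=\frac12\int_0^b\|\mathsf D_u-\mathsf D_u'\|^2du=o(1).$$

*Step 3: truncation.* Let $K_b=2/(1-b)$. Let $\mathsf P_u$ be the spectral projection of $\operatorname{Cov}_u(\xi_u)$ onto eigenvalues at most $K_b$. Each larger eigenvalue is at most twice the corresponding eigenvalue of $\mathsf H_u$. So (2.5) gives $|\mathsf D_u(\mathrm I-\mathsf P_u)|^2\le2|\mathsf C_u||\mathsf H_u|$, whose expectation integrates to $o(1)$ over $[0,b]$. Define
$$G_u=\mathbb E[\mathsf D_u\mathsf P_u\mid G,y_u]\in\mathcal H_{a+1}.$$
Together with Step 2, we obtain
$$\int_0^b\|G_u-\mathsf D_u\|^2du=o(1).\tag{2.8}$$

*Step 4: admissibility.* We check that $(y_v/\sqrt v,G_v)$ is $(a+1,\tau)$-admissible. The construction commutes with $\mathbb G$, and $\operatorname{KL}(y_v/\sqrt v)\le\operatorname{KL}(X)$ by data processing. This gives (A1).

By Cauchy–Schwarz, $\mathsf D_v\mathsf P_v\mathsf D_v^\top\preceq K_b\mathsf C_v$. Thus $|\Lambda\mathsf D_v\mathsf P_v|^2\le K_b\mathbb E_v|\Lambda G|^2$ for every linear map $\Lambda$ on $\mathcal H_a$. This gives (A2), uniformly in $v$. It also shows that the $a$ old factors contribute at most $K_b\mathbb E_v\mu_i(G)$ to $\mu_i(\mathsf D_v\mathsf P_v)$.

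The new factor contributes the trace of the $i$-th diagonal $d\times d$ block of $\mathsf P_v\mathsf D_v^\top\mathsf D_v\mathsf P_v$. The squares of these traces sum to at most $d|\mathsf D_v\mathsf P_v\mathsf D_v^\top|^2\le dK_b^2|\mathsf C_v|^2$. By convexity,
$$\mathbb E\chi(G_v)\le2K_b^2\big(\mathbb E\chi(G)+d\|\mathsf C_v\|^2\big).$$
By (2.6), along a subsequence $\tau\|\mathsf C_v\|^2\to0$ for almost every $v\in(0,b)$. For these $v$, (A3) holds.

*Step 5: induction.* The process $(y_{sv}/\sqrt v)_{0\le s\le1}$ plays the role of $y$ for the new pair. For $u<v$ we have $I(G_v;w_\tau\mid y_u)\le I(G;w_\tau)=O(\tau)$, since $w_\tau$ is independent of $(G_v,y_u)$ given $G$. Put $\phi(u)=\|G_u\|^2$. The induction hypothesis with $S=w_\tau$ gives
$$\|\mathbb E_uG_v\|^2\le(u/v)^j\phi(v)+o(1).$$
By (2.7) and (2.8), along a further subsequence $\|G_u-\mathbb E_uG_v\|\to0$ for almost all $u<v<b$. So $v^j\phi(u)\le u^j\phi(v)+o(1)$ for almost all such pairs.

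Since $\phi$ is uniformly bounded, we may integrate over $u\in(0,t)$ and $v\in(t,b)$. After rearranging,
$$\int_0^t\phi\le(t/b)^{j+1}\int_0^b\phi+o(1).$$
By (2.3), (2.8) and Lemma 2.3, the left side is $\mathsf R(t,\tau)+o(1)$, and $\int_0^b\phi\le\|G\|^2+o(1)$. Letting $b\uparrow1$ completes the induction. ∎

### 2.2 Construction of candidate frames

**Proposition 2.5.** *Fix integers $k\ge2$ and $K\ge1$, fix $\delta>0$, and put $x=\rho^{k+1}$. There are $\exp(O(d^{1+1/k}))$ pairs of frames with $m=Kd$ whose largest overlap is, with high probability, at least $(1-K^{-1/2})^2x-\delta$. For $K=1$, it is at least*
$$\max\{0.72x,\ 1-6(1-x)^{1/3}\}-\delta.$$

*Proof.* Let $\operatorname{He}_{k+1}(z)=(-1)^{k+1}e^{|z|^2/2}\nabla^{k+1}e^{-|z|^2/2}$ be the Hermite tensor, and set $T(X)=n^{-1/2}\sum_i\operatorname{He}_{k+1}(X_i)$. This is centered, and for tensors $f,f'$ of order $k+1$,
$$\mathbb E\langle T(X),f\rangle\langle T(Y),f'\rangle=x\,(k+1)!\,\langle\operatorname{Sym}f,\operatorname{Sym}f'\rangle.\tag{2.9}$$
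The covariance of $T(X)$, and of $T(Y)$, is the same expression without the factor $x$.

Let $N=\lceil km^{1/k}\rceil=o(d)$. Since $\binom Nk\ge m$, we can fix $m$ distinct $k$-subsets of $[N]$. For a $d\times N$ matrix $U$ with orthonormal columns $u_i$, let $W(X,U)$ be the $d\times m$ matrix with one column
$$m^{-1/2}\,T(X)(u_{i_1},\dots,u_{i_k},\cdot)$$
for each of these subsets. Let $\operatorname{pol}$ be a measurable choice of polar factor, obtained by replacing all $d$ singular values by 1. For each fixed $V$ with orthonormal columns,
$$F_V(X)=Q(X)\operatorname{pol}\big(W(XQ(X),V)\big)$$
is a frame, and it is a polar factor of $W(X,Q(X)V)$.

Fix a small $\epsilon>0$ and let $L=\lceil(4/\epsilon)^{Nd}\rceil$. Use the pairs $(F_{V_\ell},F_{V'_\ell})$, with all $V_\ell,V'_\ell$ independent and uniform. Averaging will give a deterministic choice.

The matrices $Q(X)V_\ell$ and $Q(Y)V'_\ell$ are again independent and uniform, and are independent of $(X,Y)$. By the volume bound for nets, each pair is within $\epsilon$ in operator norm with probability at least $(\epsilon/3)^{Nd}$. So with high probability some pair is. Let $(U,U')$ be the first such pair. It is independent of $(X,Y)$, and we condition on it.

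Yurinskii's coupling [Pol02, Chapter 10] places a normalized sum of $n$ i.i.d. centered vectors $\zeta\in\mathbb R^D$ within distance 1 of a Gaussian vector with the same covariance, with high probability, whenever $D\,\mathbb E|\zeta|^3=o(\sqrt n)$. Here $D$ and $\mathbb E|\zeta|^3$ are $d^{O(1)}$. The map $T\mapsto W$ is linear with norm at most $m^{-1/2}$. At the cost of an error $o(1)$ in $W$, we may therefore treat $(T(X),T(Y))$ as Gaussian.

By (2.9), $\|W(Y,U)-W(Y,U')\|=O(\epsilon\sqrt d)$, and by Gaussian concentration the same bound holds with high probability. Also by (2.9), the components of $W(X,U)$ and $W(Y,U)$ in the column space of $U$ have expected squared norm $O(N)$. In an orthonormal basis of the complement, their entries are independent Gaussian pairs with variance $1/m$ and correlation $x$. Filling in the missing $N$ rows, we obtain $d\times m$ matrices $\Gamma,\Gamma'$ of such pairs for which, with high probability,
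$$|W(X,U)-\Gamma|+|W(Y,U')-\Gamma'|=O(\epsilon\sqrt d).\tag{2.10}$$

For $0<\eta\le1/4$, let $\operatorname{pol}_\eta W$ be the Euclidean projection of $W/\eta$ onto the operator-norm unit ball. This map is $1/\eta$-Lipschitz. So is
$$|\operatorname{pol}W-\operatorname{pol}_\eta W|=\Big(\sum_i(1-s_i(W)/\eta)_+^2\Big)^{1/2},$$
where $s_i$ are the singular values. By the Marchenko–Pastur law, the last quantity is at most $\sqrt{\eta d}$ at $\Gamma$ and $\Gamma'$ with high probability. Also, $\frac1d\langle\operatorname{pol}_\eta\Gamma,\operatorname{pol}_\eta\Gamma'\rangle$ concentrates by the Gaussian concentration inequality. Choose $\eta$ and then $\epsilon$ small. By (2.10), the selected pair has overlap at least $h-\delta/2$ with high probability, where
$$h=\tfrac1d\,\mathbb E\langle\operatorname{pol}\Gamma,\operatorname{pol}\Gamma'\rangle.$$

All terms in the Hermite expansion of $h$ are nonnegative. Keeping only the component along $\Gamma$ gives
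$$h\ge x\Big(\frac1d\,\mathbb E\sum_is_i(\Gamma)\Big)^2.$$
The mean singular value is at least $1-K^{-1/2}-o(1)$. For $K=1$ it tends to $8/(3\pi)$, whose square exceeds $0.72$.

Finally, with high probability,
$$d^{-1/2}|\operatorname{pol}\Gamma-\operatorname{pol}\Gamma'|\le2\sqrt\eta+\sqrt{2-2x}/\eta+o(1).$$
Taking $\eta=(2-2x)^{1/3}$ gives $h\ge1-\frac92\eta-o(1)\ge1-6(1-x)^{1/3}-o(1)$. If this $\eta$ exceeds $1/4$, the bound is trivial. If it tends to zero, use an arbitrarily small fixed $\eta$. ∎

*Proof of Theorem 1.3.* The lower bounds follow from Proposition 2.1, with $q=1$ or $q=k$, and a union bound. For $\delta<\rho^{k+1}$, the upper bound is Proposition 2.5 with $K$ large. For any $\delta<1$, use the pairs $(QO,Q)$ with $O$ in an operator-norm $(1-\delta)$-net of $\mathsf O(d)$. This net has size $\exp(O(d^2))$. ∎

### 2.3 Proofs of the recovery theorems

Let $\mathcal M$ be the set of matrices within $1/d$ of $\mathsf O(d)$ in operator norm. For $M\in\mathcal M$, put
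$$c_M(i,j)=X_i^\top MY_j/d,\qquad\alpha(M)=\rho\operatorname{tr}(M)/d.$$
A pair of square frames solves the assignment problem with scores $c_M$, where $M=F(X)F'(Y)^\top$ and $\alpha(M)=\rho\operatorname{ov}(F,F')$.

The original Umeyama algorithm also divides the coordinates by the singular values of $X$ and $Y$. These are $\sqrt n(1+O(n^{-1/3}))$ with high probability. After rescaling, this moves $M$ by less than $1/d$, so the argument below covers it.

**Lemma 2.6.** *Assume $d\gg\log n/\log\log n$ and put $\epsilon=d^{-1/4}$. With high probability, the following hold uniformly over $M\in\mathcal M$.*

*(a) If $\alpha(M)<\beta-2\epsilon$, every maximizer of $\sum_ic_M(i,\pi(i))$ has $o(n)$ fixed points.*

*(b) Every $\pi$ with $fn$ fixed points has average score at most $f\alpha(M)+(1-f)\beta+o(1)$. The identity has average score $\alpha(M)+o(1)$.*

*Proof.* Fix $\eta>0$. We show that, with high probability, every $M$ has a set $I_M$ of at least $(1-\eta)n$ vertices such that:

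1. $|c_M(i,i)-\alpha(M)|\le\epsilon$ for $i\in I_M$;
2. any disjoint $I,J\subset I_M$ of size at least $\eta n$ contain $i\in I$ and $j\in J$ with $c_M(i,j)\ge\beta-\epsilon$;
3. any family of vertex-disjoint pairs $i\ne j$ in $I_M$ with $c_M(i,j)\ge\beta+\epsilon$ has size less than $\eta n$.

First fix an orthogonal $M$. Let $I_M$ consist of the vertices for which $|X_i|^2/d$, $|Y_i|^2/d$ and $c_M(i,i)$ are within $d^{-1/3}$ of their means. By Chebyshev's inequality and independence, $I_M$ is large enough except with probability $e^{-\Omega(n)}$. On $I_M$ we have $c_M(i,j)=\langle\hat X_i,\hat Y_j\rangle+O(d^{-1/3})$, where $\hat X_i=M^\top X_i/|X_i|$ and $\hat Y_j=Y_j/|Y_j|$.

A spherical cap of angular radius $\vartheta\le\pi/2$ has measure between $\sin^{d-1}\vartheta/(2d)$ and $\sin^{d-1}\vartheta$. For property 2, fix disjoint $I,J$ and reveal one at a time the caps $\{z:\langle\hat X_i,z\rangle\ge\beta\}$, $i\in I$. Each has measure at least $1/(2dn)$. While their union has measure below $d^{-2}$, Markov's inequality shows that the next cap is at least half uncovered, except with probability $2d^{-2}$. Any $\eta n/2$ such steps cover measure at least $\eta/(8d)$. So the union reaches measure $d^{-2}$ except with probability $2^n(2d^{-2})^{\eta n/2}$.

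By concentration on the sphere, the $d^{-1/3}$-neighborhood of this union then has measure $1-o(1)$. The independent points $\hat Y_j$, $j\in J$, all miss it with probability $e^{-\omega(n)}$. These bounds survive a union bound over the at most $4^n$ choices of $I,J$.

For property 3, since $n^{1/d}=d^{o(1)}$, we have for $i\ne j$
$$\mathbb P\big(\langle\hat X_i,\hat Y_j\rangle\ge\beta+\epsilon/2\big)\le\big(n^{-2/d}(1-\epsilon^2/4)\big)^{(d-1)/2}=o(1/n).$$
There are at most $2^nn^s$ families of $s=\lceil\eta n\rceil$ disjoint pairs, and the pairs in a family are independent. The failure probability is again $e^{-\omega(n)}$.

Now take a union bound over a $1/d$-net of $\mathsf O(d)$, of size at most $(3d)^{d^2}=e^{o(n)}$. Give each $M\in\mathcal M$ the set $I_M$ of its nearest net point. The scores on that set change by $O(1/d)$, and all the errors above are $o(\epsilon)$. So properties 1–3 hold throughout $\mathcal M$.

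For (a), consider the fixed points of a maximizer that lie in $I_M$. Draw an arc $i\to j$ between them when $c_M(i,j)\ge\beta-\epsilon$. By property 1, a directed cycle would improve the assignment, so the graph is acyclic. In a topological order, no arc runs from the second half to the first. By property 2 there are at most $2\eta n+2$ such vertices, and hence at most $3\eta n+2$ fixed points.

For (b), call a pair $(i,\pi(i))$ exceptional if it has an endpoint outside $I_M$, or if $i\ne\pi(i)$ and its score is at least $\beta+\epsilon$. Any set of pairs from a permutation has a vertex-disjoint subset of at least a third of its size. So property 3 leaves at most $5\eta n$ exceptional pairs. With high probability $\sum_i(|X_i|^4+|Y_i|^4)=O(nd^2)$, so by Cauchy–Schwarz their total absolute score is $O(\sqrt\eta\,n)$. Property 1 handles the remaining fixed points. Letting $\eta\to0$ slowly proves both parts. ∎

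*Proof of Theorem 1.1.* By (1.1), $\lambda<q+3$, so we can fix $\kappa\in(\lambda-1,q+2)$. If $c$ is small, Proposition 2.1 and a union bound show that with high probability all $L$ overlaps are below $\rho^\kappa$. Since $\beta$ is bounded away from zero and $\sigma^2=d^{-o(1)}$,
$$\beta-\rho^{\kappa+1}=\beta(1-\rho^{\kappa+1-\lambda})\gtrsim\sigma^2\gg d^{-1/4}.$$
Lemma 2.6(a) therefore applies to every candidate. ∎

*Proof of Theorem 1.2.* Let $\alpha^*$ be the largest value of $\alpha(M)$ among the candidates, and let $f$ be the fraction of vertices that the output matches correctly. Lemma 2.6(b) gives
$$\alpha^*-o(1)\le f\alpha^*+(1-f)\beta.$$
So it suffices to make $\alpha^*\ge\beta+\Omega(1)$ with high probability. Here $\beta\to(1-e^{-2/\gamma})^{1/2}\in(0,1)$ and $\rho=\beta^{1/\lambda}$.

In case 1, a fine enough net from the proof of Theorem 1.3 brings $\alpha^*$ arbitrarily close to $\rho$, which exceeds $\beta$ by a constant.

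In case 2, use Proposition 2.5 with $K=1$ and $k=q$. Up to an arbitrarily small constant, it gives $\alpha^*\ge0.72\rho^{q+2}=0.72\rho^{\lfloor\lambda\rfloor}$. The hypothesis says that this exceeds $\rho^\lambda=\beta$ in the limit.

In case 3, we have $\rho\ge x=\rho^{k+1}\ge\beta^{2c_\gamma}$. Up to an arbitrarily small constant, Proposition 2.5 gives $\alpha^*\ge x\big(1-6(1-x)^{1/3}\big)$. For small $c_\gamma$ this is close to 1, and so exceeds $\beta$ by a constant. ∎
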